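# A fully distributed event-triggered strategy that asymptotically matches the cheapest centralized coupling gains for second-order multi-agent systems consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much coupling gain must be paid for not knowing the Laplacian spectrum in leader-following consensus of second-order agents. The agents share an unknown smooth, globally Lipschitz force, and only a bound on its dependence on velocity is known. They have a common clock and exact position measurements, and the followers form a fixed undirected graph. The benchmark is a designer who knows the graph, the force and the leader's trajectory. For a given lead filter, this designer chooses the cheapest constant gains that achieve a prescribed local decay rate and retain it when scaled up. A fully distributed protocol is constructed from event-triggered position broadcasts, a logarithmic gain law and a vanishing probing input. It achieves global consensus at the prescribed rate without Zeno behavior, and the upper limit of every follower's gain is at most the benchmark gain of that follower. For stationary ergodic leaders, the time-averaged gains almost surely obey the corresponding bound defined by Lyapunov exponents.

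## 1. Introduction

Consensus of multi-agent systems (MASs) consumes two resources, communication and coupling gain. Event-triggered mechanisms save the first by transmitting only when a local condition is met [2]. The second is usually fixed by an inequality that contains the smallest eigenvalue of a Laplacian matrix, which no single agent knows.

Adaptive protocols remove this centralized information. They are available for linear agents [3], second-order nonlinear agents [4], directed graphs [5], event-triggered communication [6] and stochastic agents [7]. Li, Qiu and Zhao [1] considered second-order nonlinear agents that exchange only sampled positions. They also explained why adaptation is wanted at all: a very large constant gain would work, but it would be wasteful.

This argument raises a question. Are adaptive gains actually as small as those that centralized information would allow? The standard laws have nondecreasing gains, whose limits depend on the initial transient. With a leakage term, the error is only shown to be ultimately bounded [6]. The gain law in [1] contains each follower's error with respect to the leader, which uninformed followers cannot measure. No result of [1] is used below.

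The closest work comes from synchronization theory, where the critical coupling is described by the master stability function [9]. Slow adaptation was observed numerically to stop near the critical coupling in [10], and self-tuning to a bifurcation point was studied in [11]. Coupling weights are optimized in a distributed way in [12,13], using additional estimation layers for spectral quantities. To the best of the author's knowledge, no earlier protocol combines global consensus under an unknown force with asymptotic gains no larger than the centralized optimum.

The contributions are as follows. The assumptions and the benchmark are given in Section 2.3.

a) The centralized optimum is computed. For equal prices, the optimal gain of a follower is the critical coupling multiplied by the mean time that a random walk from that follower needs to reach the leader.

b) A fully distributed position-only protocol achieves global consensus, and the upper limit of each gain is at most its optimal value. If the probing input is omitted, the protocol still matches the best common gain.

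c) For stationary ergodic leaders, the time-averaged gains are almost surely bounded in the same way by the threshold of the master stability function.

Several ingredients are borrowed. The filter comes from [1] and time-dependent thresholds from [2]. Gains that depend statically on the error and on a shrinking boundary come from funnel control [14]. Vanishing excitation is classical in self-tuning control [15], as is signaling through the plant [16]. The main new step is a logarithmic gain law under which agents with very different errors act, up to a vanishing relative perturbation, as if they had agreed on one scale factor.

The gain bounds are asymptotic and say nothing about transient energy. No uniform minimum inter-event time, such as the one obtained for distributed observers in [8], is claimed.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\ln^+r=\max\{\ln r,0\}$. Kronecker factors $\otimes I_n$ are suppressed. The density of a set of times is its limiting fraction of $[0,t]$.

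## 2. Preliminaries

### 2.1. Some supporting lemmas

**Lemma 1** [17]. A symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. If a nonnegative matrix has a positive eigenvector, the corresponding eigenvalue is its spectral radius.

**Lemma 2** (Birkhoff; Kingman [18]). Let $\mathcal S^t$ be a measurable ergodic flow that preserves a probability measure.

1. For each event $E$, the set $\{t:\mathcal S^t\omega\in E\}$ almost surely has density $\mathbb P(E)$.
2. If $\varphi_t$ is measurable, $|\varphi_t|\le Kt$ and $\varphi_{s+t}\le\varphi_s+\varphi_t\circ\mathcal S^s$, then $\varphi_t/t\to\inf_{\tau>0}\mathbb E\varphi_\tau/\tau$ almost surely.

**Lemma 3.** Suppose that $|g(r)-g(r')|\le L|\ln(r/r')|$ for all $r,r'>0$. If $Z>0$, $R\ge e$ and $0<r\le RZ$, then
$$r\,|g(r)-g(Z)|\le L\,(R\ln R)\,Z .$$

*Proof.* Put $u=r/Z$. The maximum of $u|\ln u|$ on $(0,R]$ is $R\ln R$. ∎

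### 2.2. Graph theory

The leader has index $0$ and the followers have indices $1,\dots,N$. The weights between followers satisfy $a_{ij}=a_{ji}\ge0$ and $a_{ii}=0$. Follower $i$ is informed if $a_{i0}>0$. The matrix $H=[h_{ij}]\in\mathbb R^{N\times N}$ is defined by
$$h_{ii}=\sum_{j=0}^Na_{ij},\qquad h_{ij}=-a_{ij}\quad(i\ne j).$$
Every follower is assumed to be informed or joined by a path to an informed follower. Then $H$ is positive definite. For a positive diagonal matrix $C$, the matrix $CH$ is similar to $C^{1/2}HC^{1/2}$ and has positive real eigenvalues.

### 2.3. Problem formulation

The agents obey
$$\dot x_i=v_i,\qquad \dot v_i=f(t,x_i,v_i)+u_i,\qquad i=0,\dots,N, \tag{1}$$
where $x_i,v_i\in\mathbb R^n$ and $u_0=0$.

**Assumption 1.** The function $f$ is continuous, and continuously differentiable in $(x,v)$, with $\|\partial_xf\|\le\rho$ and $\|\partial_vf\|\le\sigma$. Both Jacobians are uniformly continuous in $(x,v)$, uniformly in $t$. Only $\sigma$ is known.

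**Assumption 2.** The graph is fixed and satisfies the conditions of Section 2.2. The agents have a common clock, positions are measured exactly, and transmissions are instantaneous.

Let $\xi_i=\sum_{j=0}^Na_{ij}(x_i-x_j)$. With constant gains $c_i>0$ and continuous signals, the protocol of [1] can be normalized to
$$u_i=-c_i\xi_i-w_i,\qquad \dot w_i=-\gamma w_i-\beta c_i\xi_i. \tag{2}$$
A decay rate $\mu\ge0$ is prescribed, and the filter is chosen so that
$$\mu<\nu_\infty:=\min\{(\beta-\sigma)/2,\ \gamma-\beta\}. \tag{3}$$
This choice needs no information about the graph.

Let $F_1(t)$ and $F_2(t)$ be the Jacobians $\partial_xf$ and $\partial_vf$ along the leader's trajectory. Let $\Phi_\lambda(t,s)$ be the transition matrix, in the variables $(\chi,\dot\chi,\varpi)$, of
$$\ddot\chi=F_1\chi+F_2\dot\chi-\lambda\chi-\varpi,\qquad \dot\varpi=-\gamma\varpi-\beta\lambda\chi. \tag{4}$$
Put $C=\operatorname{diag}(c_i)$ and diagonalize $C^{1/2}HC^{1/2}$ orthogonally. The linearization of (1)–(2) about the leader then splits into copies of (4), one for each eigenvalue $\lambda_k$ of $CH$. Its transition matrix $\Psi_C$ satisfies
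$$\|\Psi_C(t,s)\|\le\Big(\frac{\max_ic_i}{\min_ic_i}\Big)^{1/2}\max_k\|\Phi_{\lambda_k}(t,s)\|. \tag{5}$$

A transition matrix is called *$\mu$-stable* if its norm is at most $Me^{-(\mu+\nu)(t-s)}$ for some $M,\nu>0$ and all $t\ge s\ge0$.

**Definition 1.** A positive gain vector $c$ is *admissible* if $\Psi_{\alpha C}$ is $\mu$-stable for every $\alpha\ge1$. The *critical coupling* is
$$\kappa=\inf\{\lambda_0>0:\ \Phi_\lambda\text{ is }\mu\text{-stable for all }\lambda\ge\lambda_0\}.$$

Lemma 4 below shows that $\kappa<\infty$. The requirement for all $\alpha\ge1$ is the usual form of a centralized condition, namely that any gain above a bound will do. It is automatic when the $\mu$-stable values of $\lambda$ form a half-line. Admissibility demands only local stability, and only for the actual force and leader.

Each follower knows its own price $p_i^2$, where $p_i>0$. The cost of a design is $J(c)=\sum_ip_i^2c_i$. Define
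$$T=H^{-1}p,\qquad q_i^*=T_i/p_i,\qquad c^*=\kappa q^*.$$
By Lemma 1, $T$ is a positive vector.

**Proposition 1.** Let $Q^*=\operatorname{diag}(q_i^*)$. Then $\lambda_{\min}(Q^*H)=1$, and $\theta q^*$ is admissible for every $\theta>\kappa$. Moreover,
$$\inf_{c\text{ admissible}}J(c)=J(c^*)=\kappa\,p^TH^{-1}p,\qquad \inf_{c\text{ admissible}}\max_ic_i=\frac{\kappa}{\lambda_{\min}(H)}.$$
If $\kappa>0$, then $c^*$ is the unique minimizer of $J$ subject to $\lambda_{\min}(CH)\ge\kappa$.

*Proof.* By the modal splitting, $\lambda_{\min}(CH)>\kappa$ implies admissibility, and admissibility implies $\lambda_{\min}(CH)\ge\kappa$. Since $Q^*HT=T$, Lemma 1 applied to $(Q^*H)^{-1}$ gives $\lambda_{\min}(Q^*H)=1$.

The inequality $\lambda_{\min}(CH)\ge\kappa$ is equivalent to $H\succeq\kappa C^{-1}$. Together with the Cauchy–Schwarz inequality, it yields
$$p^TT=T^THT\ge\kappa\sum_i\frac{T_i^2}{c_i}\ge\kappa\frac{(p^TT)^2}{J(c)}.$$
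Hence $J(c)\ge\kappa p^TT=J(c^*)$. For $\kappa>0$, equality forces $c_i\propto T_i/p_i$, and therefore $c=c^*$.

Finally, $\lambda_{\min}(CH)\le\lambda_{\min}(H)\max_ic_i$, with equality for equal gains. ∎

For $p_i\equiv1$, the number $q_i^*$ is the mean time that the random walk with jump rates $a_{ij}$ takes to reach the leader from $i$. The problem is to match $c^*$ although no agent knows $H$, $N$, $f$, $\rho$ or $\kappa$.

## 3. Main results

The strategy has an event-triggered module and a consensus control module. They share a schedule that does not depend on the graph.

Choose $A_0>0$, $\Theta_0\ge1$ and a nondecreasing sequence $\ell_m\to\infty$ with $\ell_1\ge1$ and $\ell_{m+1}\le\ell_m+1$. For $m\ge1$, put
$$\psi_m=e^{-\ell_m},\qquad A_m=A_0\ell_m^{1/2},\qquad \Theta_m=\Theta_0\ell_m^{1/6}. \tag{6}$$
Epoch $m$ is $[t_m,t_{m+1})$, where $t_1=0$ and $t_{m+1}=t_m+\ell_m$. It consists of a probing interval $[t_m,s_m)$, with $s_m=t_m+2\psi_m$, and a remainder $I_m=[s_m,t_{m+1})$. In epoch $m$ the threshold is $\psi(t)=\psi_me^{-\mu t}$.

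### 3.1. The event-triggered module

Let $\hat x_j$ be the position last broadcast by agent $j\in\{0,\dots,N\}$. The module works as follows.

1. Agent $j$ broadcasts its position whenever $\|x_j(t)-\hat x_j(t)\|\ge\psi(t)$.
2. It also broadcasts at the three instants $t_m$, $t_m+\psi_m$ and $s_m$.
3. Follower $i$ holds the received values and forms $y_i=\sum_{j=0}^Na_{ij}(\hat x_i-\hat x_j)$.

Each agent monitors only its own position. At all times,
$$\|y_i-\xi_i\|\le2h_{ii}\psi(t), \tag{7}$$
and $y_i=\xi_i$ at the three scheduled instants.

### 3.2. The consensus control module

In epoch $m$, follower $i$ applies
$$u_i=-c_i(t)y_i-w_i+\phi_i,\qquad \dot w_i=-\gamma w_i-\beta c_i(t)y_i, \tag{8}$$
$$c_i(t)=\min\Big\{\Theta_m,\ \frac{q_i(t)}{A_m}\ln^+\frac{\|y_i(t)\|}{\psi(t)}\Big\}. \tag{9}$$
The weight $q_i(t)$ equals $q_i^{m-1}$ on $[t_m,s_m)$ and $q_i^m$ on $I_m$, with $q_i^0=1/h_{ii}$. It is updated once per epoch, using a fixed common unit vector $\iota\in\mathbb R^n$.

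1. On $[t_m,s_m)$ the probing input is $\phi_i=B_mp_iq_i^{m-1}\iota$, where $B_m=\sqrt{\psi_m}\,e^{-\mu t_m}$. Elsewhere $\phi_i=0$.
2. At time $s_m$ the follower computes
$$\eta_i^m=\frac{\iota^T\big[y_i(s_m)-2y_i(t_m+\psi_m)+y_i(t_m)\big]}{B_m\psi_m^2}.$$
3. With $\Pi_i^m$ denoting projection onto $[1/h_{ii},\,1/h_{ii}+\Theta_m]$, it sets
$$q_i^m=\Pi_i^m\Big(q_i^{m-1}+\frac{p_i-\eta_i^m}{p_ih_{ii}}\Big). \tag{10}$$

The *probe-free variant* uses $\phi_i\equiv0$ and $q_i\equiv1$.

**Remark 1.** Packets contain positions only, but the probe does convey the weights to the neighbors through motion. Its amplitude tends to zero, and its impulse in epoch $m$ is $o(\psi(t_m))$. It depends on the measurements only through the weights, which will be shown to converge.

### 3.3. Consensus analysis

**Theorem 1.** Let Assumptions 1 and 2 and condition (3) hold. For every initial state, the protocol (8)–(10) has the following properties.

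(i) For every follower, $e^{\mu t}\big(\|x_i-x_0\|+\|v_i-v_0\|+\|w_i\|\big)\to0$.

(ii) For every follower, $\limsup_{t\to\infty}c_i(t)\le c_i^*$. In particular,
$$\limsup_{t\to\infty}J(c(t))\le\inf_{c\text{ admissible}}J(c).$$

The probe-free variant satisfies (i) and $\limsup_{t\to\infty}c_i(t)\le\kappa/\lambda_{\min}(H)$.

Solutions exist for all $t\ge0$ by Theorem 3, whose existence proof is independent of what follows. The letter $K$ denotes constants that may change from line to line. They do not depend on $m$, on $t$, or on the numbers $\Theta$, $Z$, $R$ below. In both variants, the weights lie between a constant $\underline q>0$ and $K\Theta_m$.

Stack the errors $\tilde x_i=x_i-x_0$ and $\tilde v_i=v_i-v_0$, so that $\xi=H\tilde x$. Put
$$z=e^{\mu t}\operatorname{col}(\tilde x,\tilde v,w),\qquad \Delta_i=f(t,x_i,v_i)-f(t,x_0,v_0).$$
For any constant positive diagonal matrix $C$, the closed loop can be written as
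$$\dot{\tilde v}=\Delta-CH\tilde x-w+e^{-\mu t}d+\phi,\qquad \dot w=-\gamma w-\beta CH\tilde x+\beta e^{-\mu t}d, \tag{11}$$
where the *defect* is $d_i=e^{\mu t}\big(C_{ii}\xi_i-c_i(t)y_i\big)$. The first lemma treats large constant gains.

**Lemma 4.** There are $\bar c\ge1$, $K_1\ge1$ and $\nu>0$ with the following property. If $\bar c\le C_{ii}\le\Theta$ for all $i$, and $\phi=0$ on $[s,t)$, then
$$\|z(t)\|\le K_1\sqrt\Theta\,\Big(e^{-\nu(t-s)}\|z(s)\|+\sup_{[s,t)}\|d\|\Big). \tag{12}$$
Moreover, $\kappa<\infty$.

*Proof.* Let $a=(\beta-\sigma)/2$, $b=\gamma-\beta$ and $\mathsf H=C^{1/2}HC^{1/2}$. Define
$$\mathsf x=C^{-1/2}\tilde x,\quad \zeta=C^{-1/2}(w-\beta\tilde v+b\beta\tilde x),\quad \mathsf f=C^{-1/2}\Delta,\quad \mathsf d=e^{-\mu t}C^{-1/2}d.$$
Since $C$ is diagonal, $\|\mathsf f\|\le\rho\|\mathsf x\|+\sigma\|\dot{\mathsf x}\|$. System (11) becomes
$$\ddot{\mathsf x}=-\mathsf H\mathsf x-\beta\dot{\mathsf x}-\zeta+b\beta\mathsf x+\mathsf f+\mathsf d,\qquad \dot\zeta=-b\zeta+b^2\beta\mathsf x-\beta\mathsf f.$$
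For $0<\epsilon\le1$, consider
$$V_0=\tfrac12\big(\|\dot{\mathsf x}\|^2+\mathsf x^T\mathsf H\mathsf x+\epsilon\|\zeta\|^2\big),\qquad V=V_0+a\,\mathsf x^T\dot{\mathsf x}+\mathsf x^T\zeta .$$
The terms $\dot{\mathsf x}^T\zeta$ cancel in $\dot V$, and $\beta-\sigma-a=a$. Hence
$$\begin{aligned}\dot V\le{}&-a\|\dot{\mathsf x}\|^2-a\,\mathsf x^T\mathsf H\mathsf x-\epsilon b\|\zeta\|^2+\epsilon\beta\sigma\|\zeta\|\|\dot{\mathsf x}\|\\&+K\|\mathsf x\|\big(\|\mathsf x\|+\|\dot{\mathsf x}\|+\|\zeta\|\big)+\big(\|\dot{\mathsf x}\|+a\|\mathsf x\|\big)\|\mathsf d\|.\end{aligned}$$

The first three terms sum to at most $-2\nu_\infty V_0$. The fourth is at most $\sqrt\epsilon\,\beta\sigma V_0$. Also $\|\mathsf x\|^2\le2V_0/(\bar c\lambda_{\min}(H))$. For fixed $\epsilon$, the fifth term and $|V-V_0|$ are therefore $O(\bar c^{-1/2})V_0$.

Fix $\nu>0$ with $\mu+\nu<\nu_\infty$. Choosing first $\epsilon$ small and then $\bar c$ large gives $V_0/2\le V\le2V_0$ and
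$$\dot V\le-2(\mu+\nu)V+K\sqrt V\,\|\mathsf d\|.$$
Since $\mathsf x^T\mathsf H\mathsf x=\tilde x^TH\tilde x$ and $1\le C_{ii}\le\Theta$, one has
$$\|z\|^2/(K\Theta)\le e^{2\mu t}V\le K\|z\|^2 .$$
Integrating the resulting inequality for $e^{\mu t}\sqrt V$ proves (12).

The same calculation applies to (4), with $N=1$, $H=1$, $C=\lambda$ and $d=0$. Thus $\Phi_\lambda$ is $\mu$-stable for all large $\lambda$. ∎

The second lemma shows that (9) is close to a constant-gain law, however unequal the local errors are. Let
$$g_i^m(r)=\min\{\Theta_m,\ q_i^mA_m^{-1}\ln^+(r/\psi_m)\},$$
so that $c_i(t)=g_i^m(e^{\mu t}\|y_i\|)$ on $I_m$.

**Lemma 5.** Let $t\in I_m$, $Z\ge\psi_m$, $R\ge1$ and $\|z(t)\|\le RZ$. For $C=\operatorname{diag}(g_i^m(Z))$, the defect satisfies
$$\|d(t)\|\le K\Theta_m\psi_m+K\frac{\Theta_m}{A_m}R\ln(2R)\,Z. \tag{13}$$

*Proof.* Write
$$d_i=g_i^m(Z)\,e^{\mu t}(\xi_i-y_i)+\big[g_i^m(Z)-g_i^m(e^{\mu t}\|y_i\|)\big]e^{\mu t}y_i .$$
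By (7), the first term has norm at most $K\Theta_m\psi_m$, and $e^{\mu t}\|y_i\|\le KRZ$. Lemma 3 with $L=q_i^m/A_m$ bounds the second term, which vanishes if $y_i=0$. ∎

*Proof of Theorem 1.* Throughout, $m$ is sufficiently large.

**Step 1: the probing interval.** On $[t_m,s_m)$ one has $\|\dot z\|\le K\Theta_m(\|z\|+\sqrt{\psi_m})$. This interval has length $2\psi_m$, and $\Theta_m\sqrt{\psi_m}\to0$. Gronwall's inequality gives
$$\|z(t)\|\le2\|z(t_m)\|+\psi_m,\qquad t\in[t_m,s_m]. \tag{14}$$

**Step 2: a coarse bound.** Put
$$\bar\theta=\bar c/\underline q,\quad Z_m=\psi_me^{\bar\theta A_m},\quad M_m=K_1\sqrt{\Theta_m},\quad \tau_m=\nu^{-1}\ln(4M_m).$$
Suppose that $s\in I_m$, $Z\ge Z_m$ and $\|z(s)\|\le Z$. The entries of $C=\operatorname{diag}(g_i^m(Z))$ lie in $[\bar c,\Theta_m]$. As long as $\|z\|\le2M_mZ$, Lemma 5 and (6) give
$$M_m\|d\|\le KZ\Big(\Theta_m^{3/2}e^{-\bar\theta A_m}+\frac{\Theta_m^2\ln(2\Theta_m)}{A_m}\Big)\le\frac Z4 .$$
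Lemma 4 then yields $\|z(t)\|\le M_me^{-\nu(t-s)}Z+Z/4<2M_mZ$. By continuity, this estimate persists up to $t_{m+1}$. In particular, $\|z(s+\tau_m)\|\le Z/2$ if $s+\tau_m\le t_{m+1}$.

Repeating the argument with $Z$ replaced by $\max\{Z/2,Z_m\}$, one obtains
$$\|z(t)\|\le2M_m\max\big\{Z_m,\ 2^{-\lfloor(t-s_m)/\tau_m\rfloor}\|z(s_m)\|\big\},\qquad t\in[s_m,t_{m+1}]. \tag{15}$$

Let $X_m=\|z(t_m)\|/\psi_m$ and $\Gamma_m=2eM_me^{\bar\theta A_m}$. Since $\tau_m=O(\ln\ell_m)$, the quantity $M_m2^{-\lfloor(t_{m+1}-s_m)/\tau_m\rfloor}$ tends to zero. Also $\psi_m\le e\psi_{m+1}$. Thus (14) and (15) imply
$$X_{m+1}\le\max\{\Gamma_m,\ X_m/2\}.$$
The sequence $\Gamma_m$ is nondecreasing, so eventually $X_m\le\Gamma_m$. Using (14) and (15) once more,
$$\|z(t)\|\le K\Theta_mZ_m\le\psi_me^{(\bar\theta+1)A_m},\qquad t\in[t_m,t_{m+1}]. \tag{16}$$
The right-hand side tends to zero because $A_m=o(\ell_m)$. This proves (i) for both variants.

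**Step 3: convergence of the weights.** This step is omitted for the probe-free variant.

The second difference in $\eta_i^m$ is the integral of $\ddot\xi_i$ against a nonnegative triangular kernel of mass $\psi_m^2$. On the probing interval, $\ddot\xi=H\dot{\tilde v}$ and
$$\|\dot{\tilde v}-\phi\|\le K\Theta_me^{-\mu t_m}(\|z\|+\psi_m).$$
By (16), therefore,
$$\eta_i^m=\sum_{j=1}^Nh_{ij}p_jq_j^{m-1}+O\big(\Theta_me^{(\bar\theta+1)A_m-\ell_m/2}\big),$$
and the remainder tends to zero. Consequently (10) is a perturbed Jacobi iteration,
$$q_i^m=\Pi_i^m\Big(\frac1{h_{ii}}+\sum_{j=1}^N\frac{a_{ij}p_j}{p_ih_{ii}}\,q_j^{m-1}+o(1)\Big).$$

The vector $q^*$ is a fixed point of the affine map inside the projection. In particular $q_i^*\ge1/h_{ii}$, so $q_i^*$ eventually lies in the projection interval. For $\delta_m=\max_i|q_i^m-q_i^*|/q_i^*$, it follows that
$$\delta_m\le\max_i\Big(1-\frac1{h_{ii}q_i^*}\Big)\,\delta_{m-1}+o(1).$$
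The factor is less than one, so $q^m\to q^*$.

**Step 4: comparison with the linearized network.** Let $Q$ be the limit of $\operatorname{diag}(q_i(t))$. Thus $Q=Q^*$, or $Q=I$ in the probe-free variant. Fix any $\theta>0$, and put
$$\theta'=\max\{\theta,\bar\theta+1\},\qquad \mathcal I=[\theta\lambda_{\min}(QH),\ \theta'\lambda_{\max}(QH)],$$
$$Y_m(t)=\ln^+\frac{\|z(t)\|}{\psi_me^{\theta A_m}},\qquad t\in[t_m,t_{m+1}].$$
By (16), $Y_m\le(\theta'-\theta)A_m$. By (7) and (9), in epoch $m$,
$$c_i(t)\le q_i(t)\Big(\theta+\frac{Y_m(t)+K}{A_m}\Big). \tag{17}$$
In particular, the gains are bounded. Hence $\|\dot z\|\le K_2(\|z\|+\psi_m)$ on $I_m$, with $K_2$ independent of $m$.

For $s\in I_m$, set $Z=\psi_me^{\theta A_m+Y_m(s)}$, so that $\|z(s)\|\le Z$. For $s\le t\le t_{m+1}$, Gronwall's inequality gives
$$\|z(t)\|\le2e^{K_2(t-s)}Z,\qquad Y_m(t)\le Y_m(s)+\ln2+K_2(t-s). \tag{18}$$

Now fix $\tau\ge1$ and suppose that $s+\tau\le t_{m+1}$. Let $\vartheta=\theta+Y_m(s)/A_m\in[\theta,\theta']$, and take $C=\vartheta Q$ in (11). The eigenvalues of $CH$ lie in $\mathcal I$. The following estimates hold on $[s,s+\tau)$ as $m\to\infty$, uniformly in $s$.

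- The cap $\Theta_m$ is inactive at $Z$, so $g_i^m(Z)=\vartheta q_i^m=C_{ii}+o(1)$.
- Lemma 5 with $R=2e^{K_2\tau}$ then gives $\|d\|=o(1)Z$, because $\Theta_m\psi_m/Z\le\Theta_me^{-\theta A_m}\to0$ and $\Theta_m/A_m\to0$.
- Assumption 1 and (i) give $e^{\mu t}\|\Delta_i-F_1\tilde x_i-F_2\tilde v_i\|=o(1)Z$.

The linearized network has bounded coefficients. Variation of constants and (5) therefore yield
$$\|z(s+\tau)\|\le(G_\tau(s)+\epsilon_m)Z,$$
where $\epsilon_m\to0$ for fixed $\theta$ and $\tau$, and
$$G_\tau(s)=\Big(\frac{\max_iQ_{ii}}{\min_iQ_{ii}}\Big)^{1/2}e^{\mu\tau}\sup_{\lambda\in\mathcal I}\|\Phi_\lambda(s+\tau,s)\|.$$
In terms of $Y_m$, this reads
$$Y_m(s+\tau)\le\max\big\{0,\ Y_m(s)+\ln(G_\tau(s)+\epsilon_m)\big\}. \tag{19}$$

**Step 5: the sharp bound.** Choose $\theta>\kappa/\lambda_{\min}(QH)$. Then $\Phi_\lambda$ is $\mu$-stable for every $\lambda\in\mathcal I$.

For each such $\lambda$, there is a window length over which $e^{\mu(t-s)}\Phi_\lambda(t,s)$ has norm at most $1/4$, for every starting time. Since the coefficients are bounded, the norm is at most $1/2$ for all nearby $\lambda$. Concatenating windows and covering $\mathcal I$ by finitely many neighborhoods gives exponential decay that is uniform on $\mathcal I$. Hence $\tau$ can be fixed so that $G_\tau(s)\le1/4$ for all $s$.

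By (19), the values $Y_m(s_m+k\tau)$ decrease by at least $\ln2$ per step until they reach zero, and then stay zero. They start at $O(A_m)$, while $I_m$ contains about $\ell_m/\tau\gg A_m$ steps. So the last of them is zero, and (18) gives $Y_m(t_{m+1})\le K$.

Passing from $Y_m$ to $Y_{m+1}$ adds at most $1$. By (14), the next probing interval adds at most $\ln3$. Estimates (18) and (19) then bound $Y_{m+1}$ on the whole of epoch $m+1$ by a constant independent of $m$. From (17),
$$\limsup_{t\to\infty}c_i(t)\le\theta Q_{ii}.$$
Letting $\theta$ decrease to $\kappa/\lambda_{\min}(QH)$ and applying Proposition 1 proves both gain bounds. ∎

**Remark 2.** Gains must be allowed to decrease for such a result to hold. Consider one scalar follower with $a_{10}=1$, $\mu=0$ and $f=a(t)x$. While $a(t)=1$, any successful law has to make its gain positive at some time, for a suitable initial error. Afterwards let $a(t)$ settle at a small $\epsilon>0$. Routh's criterion for (4) gives $\kappa=\epsilon\gamma/(\gamma-\beta)$. A nondecreasing gain therefore exceeds the optimum by a factor that is unbounded as $\epsilon\to0$.

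**Remark 3.** If the follower graph is connected and $\kappa>0$, every design with $\lambda_{\min}(CH)=\kappa$ equals $c^*$ for suitable prices. Indeed, take a positive Perron eigenvector $T$ of $(CH)^{-1}$ and put $p=\kappa C^{-1}T$.

Along a chaotic leader trajectory, uniform stability can be more demanding than a negative Lyapunov exponent. The next theorem shows that, for almost all of the time, the protocol pays only for the latter.

Suppose that $(F_1(t),F_2(t))$ is a sample path of a stationary ergodic process, generated by a flow as in Lemma 2, and that $\rho$ and $\sigma$ are nonrandom. This holds, for example, when $f$ is autonomous and the leader's initial state is drawn from an ergodic invariant measure. Define the master stability function and its threshold by
$$\Lambda(\lambda)=\lim_{t\to\infty}\frac1t\ln\|\Phi_\lambda(t,0)\|\quad\text{a.s.},$$
$$\kappa_L=\inf\{\lambda_0>0:\ \Lambda(\lambda)<-\mu\text{ for all }\lambda\ge\lambda_0\}.$$
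Lemma 4 gives $\kappa_L<\infty$. If $\mu$-stability in Definition 1 is replaced by a top Lyapunov exponent below $-\mu$, then Proposition 1 holds with $\kappa_L$, by the same proof.

**Theorem 2.** Let the hypotheses of Theorem 1 and the ergodicity assumption hold. Almost surely, for all initial states of the followers and every $\epsilon>0$, the set
$$\{t:\ c_i(t)>\kappa_Lq_i^*+\epsilon\}$$
has density zero. Consequently,
$$\limsup_{t\to\infty}\frac1t\int_0^tc_i(s)\,ds\le\kappa_Lq_i^*.$$
For the probe-free variant, the same holds with $\kappa_L/\lambda_{\min}(H)$ in place of $\kappa_Lq_i^*$.

*Proof.* Take a rational $\theta>\kappa_L/\lambda_{\min}(QH)$ in Step 4. For a compact interval $U$, the process
$$\varphi_\tau^U=\mu\tau+\sup_{\lambda\in U}\ln\|\Phi_\lambda(\tau,0)\|$$
satisfies the hypotheses of Lemma 2. Denote the almost sure limit of $\varphi_\tau^U/\tau$ by $\Lambda_U$.

Each $\lambda\in\mathcal I$ has $\Lambda(\lambda)+\mu<0$, so $\mathbb E\varphi_\tau^{\{\lambda\}}<0$ for some $\tau$. The coefficients are bounded, so this inequality persists on a neighborhood $U$ of $\lambda$, and hence $\Lambda_U<0$. A finite cover gives $\Lambda_{\mathcal I}<0$. Write $\Lambda_{\mathcal I}=-3\nu'$.

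For integers $\tau\ge1$, let $\mathcal B_\tau=\{s:G_\tau(s)>e^{-2\nu'\tau}\}$. By Lemma 2, this set almost surely has density
$$b_\tau=\mathbb P\big(G_\tau(0)>e^{-2\nu'\tau}\big),$$
and $b_\tau\to0$ as $\tau\to\infty$.

Fix $\tau$, let $m$ be large, and put $K_3=K_2+\ln2$. Apply (19) outside $\mathcal B_\tau$ and (18) inside it. For $s_m\le s\le t_{m+1}-\tau$,
$$Y_m(s+\tau)-Y_m(s)\le-\nu'\tau\,\mathbf 1_{\{Y_m(s)\ge\nu'\tau\}}+(K_3+\nu')\tau\,\mathbf 1_{\mathcal B_\tau}(s).$$
The integral of the left-hand side over these $s$ telescopes and is at least $-\tau\theta'A_m$. Therefore
$$\big|\{s\in[t_m,t_{m+1}):Y_m(s)\ge\nu'\tau\}\big|\le\Big(1+\frac{K_3}{\nu'}\Big)\big|\mathcal B_\tau\cap[t_m,t_{m+1})\big|+\frac{\theta'A_m}{\nu'}+\tau+1 .$$

The last three terms are $o(t_{m+1}-t_m)$. Also $t_{m+1}/t_m\to1$, because $t_m\ge k(\ell_m-k)$ for each fixed $k<m$. Summing over $m$, the times at which $Y_m\ge\nu'\tau$ have upper density at most $(1+K_3/\nu')b_\tau$. At all other times, (17) gives $c_i(t)\le\theta Q_{ii}+o(1)$.

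Let $\tau\to\infty$, and then let $\theta$ decrease to $\kappa_L/\lambda_{\min}(QH)$. This proves the density statement. The bound on the mean follows because the gains are bounded. ∎

It remains to exclude Zeno behavior.

**Theorem 3.** Under the hypotheses of Theorem 1, the solution of either variant exists for all $t\ge0$. In epoch $m$, agent $j$ broadcasts at most
$$3+\frac{e^{\mu t_{m+1}}}{\psi_m}\int_{t_m}^{t_{m+1}}\|v_j\|\,dt$$
times. If $\mu=0$ and the leader's speed is bounded, the mean broadcast rate in epoch $m$ is $O(e^{\ell_m})$. This bound can be made to grow arbitrarily slowly by the choice of $\ell_m$.

*Proof.* Between broadcasts, the closed loop is a globally Lipschitz differential equation with bounded inputs. Within epoch $m$, the gains, weights and probes are bounded, and (7) holds. The state therefore obeys a linear growth estimate, and the velocities are bounded on the epoch independently of the number of events.

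Each unscheduled broadcast requires agent $j$ to have traveled at least $\psi_me^{-\mu t_{m+1}}$ since its previous broadcast. Thus events cannot accumulate, the solution extends over the epoch, and the stated count holds. For the last assertion, Theorem 1(i) shows that all speeds are bounded. ∎

## 4. Numerical results

The figures in this section are direct evaluations of the bounds, with $\mu=0$ and $p_i\equiv1$. They are not simulations.

Take the pendulum, the filter and the first graph of [1]. That is, $f=-2.45\sin x-0.1v$, $\beta=30$, $\gamma=35$, and
$$H=\begin{pmatrix}8&-1&-2&-1&-2&0\\-1&8&-3&0&0&-4\\-2&-3&5&0&0&0\\-1&0&0&4&-3&0\\-2&0&0&-3&6&-1\\0&-4&0&0&-1&5\end{pmatrix},\qquad q^*=\frac1{143}\begin{pmatrix}429\\573\\544\\548\\540\\595\end{pmatrix}.$$

If the leader rests upright, the characteristic polynomial of (4) is
$$s^3+35.1s^2+(\lambda+1.05)s+5\lambda-85.75 .$$
It is Hurwitz exactly when $\lambda>\kappa=17.15$. The limiting gains are therefore bounded by
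$$c^*\approx(51.45,\ 68.72,\ 65.24,\ 65.72,\ 64.76,\ 71.36).$$
No constant gains with a total below $J(c^*)\approx387.25$ make consensus even locally exponentially stable.

If the leader rests at the bottom, the polynomial is
$$s^3+35.1s^2+(\lambda+5.95)s+5\lambda+85.75 ,$$
which is Hurwitz for all $\lambda\ge0$. The same protocol then achieves global consensus while all gains tend to zero. Small constant gains cannot achieve global consensus, because the equilibrium of the uncoupled followers at $x_i=2\pi$ persists under weak coupling.

The allocation of gain matters on irregular graphs. With unit weights, take a chain of 10 followers informed at one end, together with 1000 followers linked only to the leader. The optimal total is $1385\kappa$. The best common gain is $\kappa/(4\sin^2(\pi/42))\approx44.77\kappa$, whose total is more than 32 times larger.

## 5. Conclusion

For second-order agents with an unknown smooth Lipschitz force on a fixed undirected graph, with a common clock and exact measurements, fully distributed operation carries no asymptotic penalty in coupling gain. Event-triggered position broadcasts, a logarithmic gain law and a vanishing probe give global consensus. Each gain is asymptotically at most its value in the cheapest admissible centralized design. Without the probe, the best common gain is still matched. For ergodic leaders, the mean gains are almost surely bounded by the threshold of the master stability function.

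The schedule was chosen to make the proof simple, and transients may be long. It remains open whether the agent-by-agent optimum can be reached without probing, and how far the results extend to directed graphs, persistent noise or a uniform minimum inter-event time.
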